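\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dprod}[2]{\langle #1,#2\rangle}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Reading Tensor-Spherical Graph Embeddings without the Codebook}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tensor-spherical embedding stores a directed graph with $k$ edges in one $d\times d$ matrix, and its queries use only the codes of the queried vertices. We ask what an arbitrary decoder can learn from this matrix and some of the codes, and we show that it sees the graph only up to a horizon. Consider two graphs of bounded degree that differ in boundedly many edges, in which a constant fraction of the edges are one-way and leave a vertex of unknown code. Let $m$ be the least length at which their walk counts between the known vertices differ. The graphs can be told apart when $k\ll d^{(m+1)/m}$, and they are indistinguishable in total variation when $k\gg d^{(m+1)/m}$. At the threshold, we find the limiting optimal error for detecting a path among disjoint nuisance edges, and we show that the plain matrix power attains it. For the same task, every decoder of the Hadamard-Rademacher embedding needs dimension of order $k^m$.
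\end{abstract}

\section{Introduction}
A graph embedding is useful to the extent that questions about the graph can be answered from it. The tensor-spherical embedding of Qiu \cite{Qiu} gives each vertex an independent uniform unit vector $v_i\in\R^d$, and it stores a graph with adjacency matrix $A$ and $k$ edges as
\[
G=\sum_{i,j}A_{ij}\,v_iv_j^T=VAV^T .
\]
Our question about this matrix arises in two ways.

The first concerns capacity. To count the paths of length $m$ from $s$ to $t$ one computes $v_s^TG^mv_t$, and the variance estimates in \cite{Qiu} suggest that this works for up to about $d^{(m+1)/m}$ edges. That is a statement about one formula. A decoder that scans the whole codebook $V$ can do better, by querying every edge and then searching the recovered graph. However, the codebook is much larger than the embedding, and the appeal of the formula is that it touches only two codes. Could a cleverer use of those two codes store more edges?

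The second concerns disclosure. Someone who receives $G$ and the codes of a few vertices can estimate the codes of their neighbours, then those of the next neighbours, and so on. How far into the graph can this person see?

Both questions ask what $G$ and part of the codebook reveal to a decoder with unlimited precision and computation. \textbf{Our answer is that the embedding has a horizon: when $d=k^\alpha$, a local change to the graph is visible if it alters a count of walks shorter than $\alpha/(1-\alpha)$ between known vertices, and it is invisible if it alters only counts of longer walks.} Under the assumptions of Section \ref{Overview}, we prove the following:
\begin{enumerate}
\item If two graphs first differ in their walk counts at length $m$, the threshold for telling them apart is $k\asymp d^{(m+1)/m}$, with no logarithmic loss (Theorem \ref{Horizon}).
\item For detecting a path of length $m$ among disjoint nuisance edges, thresholding $v_s^TG^mv_t$ is asymptotically the best of all decoders, including the constant (Theorem \ref{Exact}).
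\item For that task the Hadamard-Rademacher embedding needs $\Omega(k^m)$ parameters whatever the decoder, while the tensor product needs $\Theta(k^{2m/(m+1)})$ (Theorem \ref{Hadamard}).
\end{enumerate}

\section{Related Work}
Tensor product binding is due to Smolensky \cite{Smolensky}. Qiu \cite{Qiu} paired it with spherical codes, analyzed the edge query and the composition of two edges, and sketched the scaling for general $m$. That analysis, like the capacity analyses of other vector symbolic architectures \cite{Thomas,Clarkson}, concerns specified queries. Garg, Kleinberg and Peng \cite{Garg} prove lower bounds for all linear readouts of superposed features. When the sketching matrices are known, sparse graphs can be recovered from two-sided sketches of side about $\sqrt{k}$ \cite{Dasarathy}. We allow every readout and restrict only the codes that it may see. That a secret random projection can conceal an edge was shown, for a different projection, by Blocki et al.\ \cite{Blocki}.

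For Gaussian codes, $G$ is related to Wishart matrices. A $d\times d$ Wishart matrix with $k$ degrees of freedom is close to Gaussian in total variation when $k\gg d^3$ \cite{Bubeck,JiangLi}, and a sum of $k$ outer products of independent Gaussian vectors is so when $k\gg d^2$ \cite{LiWoodruff,Brennan}. The latter threshold is our case $m=1$. Our other thresholds lie at $k\ll d^2$, where Gaussian approximation in total variation fails. Ch\'etelat and Wells \cite{Chetelat} found an infinite sequence of transitions in this range for the Wishart law, starting from its explicit density. No such formula is available for spherical codes on a general graph.

The closest statistical work is that of Kong and Valiant \cite{Kong}. They estimate the unexplained variance in linear regression from a sublinear number of samples, with error terms of the same form as in our Theorem \ref{Variance}, and they prove minimax lower bounds for Gaussian data. Our lower bound concerns any prescribed pair of nearby graphs and is tight at each walk length.

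Several of our tools are borrowed. Constructing a score from a vector field is standard in Malliavin calculus \cite{Nualart} and in the study of Fisher information \cite{ABBN}, and placing derivatives on independent summands goes back to Stam \cite{Stam}. Theorem \ref{Align} is a form of the moment matching behind the Lanczos method \cite{Golub}. Yang \cite{Yang} bounds total variation along a moment-preserving path in proving sketching lower bounds for Schatten norms.

\section{Notation and Terminology}
Graphs are directed, have no loops, and are identified with their $n\times n$ adjacency matrices. As in \cite{Qiu}, the edge $(a,b)$ has \emph{domain} $a$. It is \emph{one-way} if $(b,a)$ is not an edge. Degrees count edges in both directions, and distances ignore directions. A \emph{spherical} code is uniform on $\mathbb{S}^{d-1}$, and a \emph{Gaussian} code has law $N(0,I/d)$. Codes are independent, and they are spherical unless we say otherwise.

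We fix a set $S$ of vertices, called \emph{keys}, and call the other vertices \emph{hidden}. The decoder sees $(G,V_S)$, where $V_S$ lists the codes of the keys. We write $\TV(A,A')$ for the total variation distance between the laws of $(G,V_S)$ under two graphs. The smallest possible sum of the two error probabilities in telling them apart is $1-\TV(A,A')$.

For a matrix $X$, put $X^+=X$ and $X^-=X^T$. A \emph{word} $w\in\{+,-\}^L$ has length $|w|=L$, and $w(X)=X^{w_1}\cdots X^{w_L}$. Thus $w(A)_{st}$ counts the walks from $s$ to $t$ that follow or oppose edge directions as prescribed by $w$. For $s,t\in S$ we call it a \emph{key walk count} of length $L$.

A \emph{test function} is a bounded smooth function $f(G,V_S)$ whose derivatives grow at most polynomially. Test functions with values in $[0,1]$ suffice to compute total variation. We write $\partial$ for the $d\times d$ matrix of commuting operators $\partial/\partial G_{pq}$, so that $u^Tw(\partial)u'$ and $\tr w(\partial)$ are differential operators of order $|w|$. The operator norm is $\|\cdot\|$, the Euclidean norm of a matrix or tensor is $\|\cdot\|_F$, and $\Phi$ is the standard normal distribution function.

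\section{Problem Overview}\label{Overview}
Fix integers $m,\Delta,r\ge1$ and a number $\gamma>0$. A pair of graphs $(A,A')$ on the same vertices is \emph{admissible} if:
\begin{enumerate}
\item Both have maximum degree at most $\Delta$, and $A$ has $k$ edges.
\item They differ in at most $r$ edges.
\item At least $\gamma k$ edges of $A$ are one-way and have a hidden domain.
\end{enumerate}
The third condition allows a constant fraction of the vertices to be keys. Some condition of this kind is needed: if every other edge is two-way, then $G-G^T$ exposes a single one-way edge wherever it lies. Constants $C,c,d_0$, and those implicit in $O(\cdot)$, depend only on $m,\Delta,r,\gamma$ unless we say otherwise. The governing quantity is
\[
\lambda_m=\frac{d^{m+1}}{k^m}.
\]

We shall use three standard facts.
\begin{enumerate}
\item[(F1)] \cite[Theorem 5.39, Remark 5.40]{Vershynin} Let $X_1,\dots,X_N\in\R^p$ be i.i.d.\ with bounded sub-Gaussian norm. With probability at least $1-2e^{-cu^2}$,
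\[
\Big\|\sum_i (X_iX_i^T-\E X_iX_i^T)\Big\|\le C\big(\sqrt N(\sqrt p+u)+p+u^2\big).
\]
This applies to $\sqrt d$ times a spherical code, and to sums and concatenations of boundedly many such vectors.
\item[(F2)] \cite[Theorem 1.1]{Tropp} Let $X_i$ be independent positive semidefinite $p\times p$ matrices of norm at most $R$. If $u\ge e^2\|\E\sum X_i\|$, then $P(\|\sum X_i\|\ge u)\le pe^{-u/R}$.
\item[(F3)] On a product of spheres $\mathbb{S}^{d-1}$, every Lipschitz function $F$ and Lipschitz tangent vector field $\xi$ satisfy
\[
\Var F\le\frac{\E|\nabla F|^2}{d-1},\qquad
\E(\dv\xi)^2\le(d-2)\,\E|\xi|^2+\E\|\nabla\xi\|_F^2 .
\]
The first is the Poincar\'e inequality. The second follows from Yano's formula $\E(\dv\xi)^2=\E\,\mathrm{Ric}(\xi,\xi)+\E\tr(\nabla\xi\circ\nabla\xi)$ \cite{Yano}.
\end{enumerate}

\section{Walk Queries}
In this section we show what can be seen. The \emph{walk query} for vertices $s,t$ and a word $w$ is
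\[
Y=v_s^Tw(G)v_t .
\]
We put $\kappa=\max(1,k/d)$, so that $\kappa^m/d=\max(1/d,1/\lambda_m)$.

\begin{theorem}[Walk Query: One Graph]\label{Variance}
Let $A$ have maximum degree at most $\Delta$ and at most $k+r$ edges, and let $1\le|w|\le m$. We have the following:
\begin{enumerate}
\item $w(A)_{st}\le\E Y\le C\kappa^{m/2}$.
\item $\E Y=0$ if $\dist(s,t)>|w|$.
\item $\Var Y\le C\kappa^m/d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Split the edges into at most $2\Delta$ matchings, and on each one apply (F1) to the vectors $\sqrt d\,(v_a,v_b)\in\R^{2d}$. The off-diagonal blocks bound $G$. The diagonal blocks bound the matrix $V_0$ of codes of non-isolated vertices. Hence $\|G\|$ and $\|V_0\|$ are $O(\sqrt\kappa)$ in every fixed $L^p$, and $\E Y\le C\kappa^{m/2}$. Differentiating the two end vectors and each factor $G=VAV^T$ gives
\[
\|\nabla_VY\|_F\le2\|G\|^{|w|}+2m\Delta\|G\|^{|w|-1}\|V_0\| ,
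\]
so the third claim follows from (F3).

Now expand $Y$ as a sum over sequences of $|w|$ edges. Each term is a product of inner products of codes. Its mean is nonnegative, because every monomial in the coordinates has nonnegative mean. Each walk counted by $w(A)_{st}$ gives a term equal to $1$, which completes the first claim. A term has mean zero unless every code occurs in it an even number of times. For $s\ne t$, this makes $s$ and $t$ the only vertices of odd degree in the multigraph of its edges, so these edges connect $s$ to $t$. This proves the second claim.
\end{proof}

The mean of $Y$ can be far larger than the walk count, since $GG^T$ has mean about $(k/d)I$. The excess cancels between graphs whose shorter walk counts agree.

\begin{theorem}[Walk Query: Two Graphs]\label{Mean}
Let $(A,A')$ be admissible, with equal key walk counts at all lengths below $m$. For $s,t\in S$ and $|w|=m$,
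\[
\E_AY-\E_{A'}Y=w(A)_{st}-w(A')_{st}+O(\kappa^m/d).
\]
\end{theorem}
\begin{proof}
Replace all codes by Gaussian ones. This multiplies the mean of each term in the expansion above by a product of even moments of the norms, which lies in $[1,1+C/d]$. The means are nonnegative, so $\E Y$ changes by $O(\kappa^{m/2}/d)$. We may therefore work with Gaussian codes.

With $\Gamma=V^TV$ we have $Y=e_s^T\Gamma A^{w_1}\Gamma\cdots A^{w_m}\Gamma e_t$, which contains $2m+2$ factors $V$. Let $\pi_0$ pair the two factors inside each $\Gamma$. Let $\pi_1$ pair the two factors around each $A^{w_i}$, and also the two outermost factors. By Wick's formula, $\E Y$ is a sum over pairings $\pi$ of terms
\[
d^{-b}\,u_0(A)_{st}\prod_{i=1}^{j}\tr u_i(A).
\]
Here $\pi\cup\pi_0$ has $m+1-b$ cycles and $\pi\cup\pi_1$ has $j+1$ cycles. The words $u_i$ depend only on $\pi$ and $w$, their total length is $m$, and $u_1,\dots,u_j$ are nonempty.

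We can reach $\pi$ from $\pi_0$ by $b$ exchanges of partners between two pairs. Each exchange changes the number of cycles formed with $\pi_1$ by at most one, and $\pi_0\cup\pi_1$ is a single cycle. Thus $j\le b$.

The pairing $\pi_0$ contributes $w(A)_{st}$. Any other pairing with $j=0$ contributes $O(1/d)$. If $j\ge1$, then $|u_0|<m$, so $u_0(A)_{st}=u_0(A')_{st}=O(1)$. Each trace is $O(k)$ and differs between the graphs by $O(1)$. The term therefore differs by $O(k^{j-1}/d^{j})=O(\kappa^m/d)$.
\end{proof}

\section{Spherical Codes and Smoothness}\label{Smooth}
To show what cannot be seen, we use the nuisance edges as noise. Their sum is not close to Gaussian, but we shall see that it smooths a test function about as well as Gaussian noise does. The difficulty is that a spherical code can move only along its sphere. Constants in this section may also depend on the parameters $\epsilon$ and $M$ below, except for $C_0$, which is absolute.

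\subsection{First Derivatives}
A \emph{block} is a set $I$ of $\ell$ hidden vertices at pairwise distance at least $3$, each the domain of a one-way edge, and all with the same numbers of out-neighbours, in-neighbours and two-way neighbours. Let $\bar I$ consist of $I$ and its neighbours. We write $x=(x_i)_{i\in I}$ for the codes on $I$, and $\E_x$ for the average over these codes alone.

\begin{theorem}[Score of a Block]\label{Score}
Let $0<\epsilon<1/4$, $d\ge d_0$ and $\ell\ge Cd$. There are a weight $\chi\in[0,1]$ and a matrix $\rho\in\R^{d\times d}$, depending only on the codes in $\bar I$, such that for every $H\in\R^{d\times d}$:
\begin{enumerate}
\item $\E_x[\chi\dprod{H}{\partial}f]=\E_x[\dprod{H}{\rho}f]$ for every test function $f$. This remains true if a matrix that does not depend on $x$ is added to $G$.
\item $\E\dprod{H}{\rho}^2\le(1+C_0\epsilon)\,(d^2/\ell)\,\|H\|_F^2$, and $\E[\chi\rho]=0$.
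\item $\E(1-\chi)\le Cd^2e^{-c\ell/d}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $i\in I$, let $y_i$ and $z_i$ be the sums of the codes of its out-neighbours and in-neighbours. The triples $(x_i,y_i,z_i)$ are i.i.d. Up to terms that do not involve $x$, we have $G=\Lambda x$, where $\Lambda:(\R^d)^I\to\R^{d\times d}$ and its adjoint are
\[
\Lambda h=\sum_i(h_iy_i^T+z_ih_i^T),\qquad(\Lambda^*H)_i=Hy_i+H^Tz_i .
\]

First we show that $\Lambda$ is onto. The one-way edge contributes to $y_i$ a spherical code that is independent of $z_i$ and of the rest of $y_i$. Hence
\[
\|H\|_F^2/d\le\E|Hy_i+H^Tz_i|^2\le\Delta^2\|H\|_F^2/d .
\]
Apply (F1) to $\sqrt d\,(y_i,z_i)$ with $u=c\sqrt\ell$, and note that $Hy_i+H^Tz_i$ is the image of $(y_i,z_i)$ under a matrix of squared Euclidean norm $2\|H\|_F^2$. We get an event $\mathcal G$, independent of $x$ and of probability at least $1-2e^{-c\ell}$, on which
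\begin{equation}\label{frame}
|\Lambda^*H|^2\ge(1-\epsilon)\frac{\ell}{d}\|H\|_F^2\quad\text{for all }H .
\end{equation}

Next we show that the range $\mathcal R$ of $\Lambda^*$ is nearly tangent to the spheres. On $\mathcal G$ put
\[
\theta(x)=\max_{h\in\mathcal R,\ |h|=1}\Big(\sum_i\dprod{x_i}{h_i}^2\Big)^{1/2},
\]
which is a $1$-Lipschitz function of $x$. For $\psi_i=x_iy_i^T+z_ix_i^T$ we have $\dprod{x_i}{(\Lambda^*H)_i}=\dprod{H}{\psi_i}$. Moreover $\|\psi_i\|_F\le\Delta$ and $\E\dprod{H}{\psi_i}^2\le\Delta^2\|H\|_F^2/d^2$. By (F2) in dimension $d^2$, outside an event of probability $d^2e^{-c\ell/d}$ we have
\[
\sum_i\dprod{H}{\psi_i}^2\le\frac{\epsilon^2\ell}{2d}\|H\|_F^2\quad\text{for all }H .
\]
Together with \eqref{frame}, this gives $\theta\le\epsilon$. Define $\chi=1_{\mathcal G}\,\phi(\theta)$, where $\phi$ is $1$ on $[0,\epsilon]$, is $0$ on $[2\epsilon,\infty)$, and is linear in between. This proves the third claim.

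We now construct a tangent vector field along which $G$ moves in the direction $H$. Let $P$ be the orthogonal projection onto $\mathcal R$, and let $\Pi=\bigoplus_i(I-x_ix_i^T)$ be the projection onto the tangent space. On $\mathcal G$, the vector $h^0=\Lambda^*(\Lambda\Lambda^*)^{-1}H$ lies in $\mathcal R$ and satisfies $\Lambda h^0=H$. The restriction of $P\Pi$ to $\mathcal R$ is symmetric with eigenvalues at least $1-\theta^2$. Where $\theta<1$, we can therefore define
\[
h=(P\Pi|_{\mathcal R})^{-1}h^0,\qquad\xi=\Pi h .
\]
Then $\Lambda\xi=\Lambda P\xi=H$, so the derivative of $f$ along $\xi$ is $\dprod{H}{\partial}f$. The field $\chi\xi$, extended by zero, is Lipschitz and is linear in $H$. Define $\rho$ by $\dprod{H}{\rho}=-\dv(\chi\xi)$. The first claim is then the divergence theorem. Under $x\mapsto-x$ both $\chi$ and $\xi$ are even, so $\rho$ is odd and $\E[\chi\rho]=0$.

It remains to bound the divergence. Where $\theta\le2\epsilon$, inequality \eqref{frame} gives
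\[
|\xi|^2\le|h|^2\le\frac{d\,\|H\|_F^2}{(1-\epsilon)(1-4\epsilon^2)^2\,\ell}.
\]
Let a dot denote the derivative in a unit direction $\eta$ tangent at $x_i$. Differentiating $P\Pi h=h^0$ gives
\[
\dot\xi=\dot\Pi h-\Pi(P\Pi|_{\mathcal R})^{-1}P\dot\Pi h,
\qquad\text{so}\qquad|\dot\xi|\le3|\dot\Pi h| .
\]
Also $|\dot\Pi h|^2=\dprod{x_i}{h_i}^2+\dprod{\eta}{h_i}^2$. Summing over an orthonormal basis of tangent directions gives $\|\nabla\xi\|_F^2\le9(4\epsilon^2d+1)|h|^2$. Since $|\nabla\chi|\le1/\epsilon$, fact (F3) yields
\[
\E_x\dprod{H}{\rho}^2\le\big(d+72\epsilon^2d+18+2\epsilon^{-2}\big)\sup_{\theta\le2\epsilon}|h|^2 .
\]
For $d\ge d_0$ this proves the second claim.
\end{proof}

\subsection{Higher Derivatives}
Let $(A,A')$ be admissible. Let $\Omega_j$ be the set of vertices within distance $j$ of an endpoint of an edge in which the graphs differ, and put $\Omega=\Omega_{2m+1}$. This set has bounded size. For the rest of this section and in Section \ref{Hidden}, we assume that $d\ge d_0$ and that $\lambda_m$ is bounded. Then $k/d\ge ck^{1/(m+1)}$, and in particular $k/d$ is large.

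Fix $M\ge m+1$. By admissibility, a greedy choice gives blocks $I_1,\dots,I_M$ of a common size $\ell\ge ck$ such that the sets $\bar I_j$ are disjoint from each other and from $\Omega$. Let $\chi_j,\rho_j$ be given by Theorem \ref{Score}, and write $\E_\chi F=\E[\chi_1\cdots\chi_MF]$. The third claim of that theorem gives
\begin{equation}\label{cutoff}
|\E f-\E_\chi f|\le C\|f\|_\infty/k .
\end{equation}

A \emph{local variant} of the embedding is obtained by changing the entries of $A$ in $\Omega\times\Omega$ to any real numbers, and the codes in $\Omega$ to any random vectors with finite moments that are independent of the other codes. This does not affect the blocks.

We regard a tensor $T\in(\R^{d\times d})^{\otimes L}$ as a multilinear form in $L$ matrices. We write $T^{\rm sym}$ for its average over all orderings of the arguments, and $T(\partial)=T(\partial,\dots,\partial)$.

\begin{corollary}\label{Higher}
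Let $1\le L\le M$, and let $T$ depend only on the codes in $\Omega$. In any local variant,
\begin{equation}\label{sharp}
\big|\E_\chi[T(\partial)f]\big|^2\le\binom ML^{-1}\Big(\frac{(1+C_0\epsilon)d^2}{\ell}\Big)^{L}\,\E\|T^{\rm sym}\|_F^2\;\E f^2 .
\end{equation}
In particular, if $|f|\le1$, $|w|=L$, and $i,j\in\Omega$ have spherical or Gaussian codes, then
\begin{equation}\label{chains}
\big|\E_\chi[v_i^Tw(\partial)v_j\,f]\big|\le Cd^{L-1}\sqrt{\lambda_L},\qquad
\big|\E_\chi[\tr w(\partial)\,f]\big|\le Cd^{L}(d/k)^{L/2}.
\end{equation}
\end{corollary}
\begin{proof}
For a set $J=\{j_1,\dots,j_L\}$ of blocks, use Theorem \ref{Score} once in each of them. This gives $\E_\chi[T(\partial)f]=\E[R_Jf]$, where
\[
R_J=T^{\rm sym}(\rho_{j_1},\dots,\rho_{j_L})\prod_{j\notin J}\chi_j .
\]
The blocks are independent of each other and of $T$. The second moment matrix of $\rho_{j_1}\otimes\cdots\otimes\rho_{j_L}$ is thus a tensor product, and
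\[
\E R_J^2\le\big((1+C_0\epsilon)d^2/\ell\big)^L\,\E\|T^{\rm sym}\|_F^2 .
\]
Since $\E[\chi_j\rho_j]=0$, the $R_J$ are pairwise orthogonal. Averaging over $J$ and applying Cauchy-Schwarz proves \eqref{sharp}.

The tensor of $v_i^Tw(\partial)v_j$ is a sum of $d^{L-1}$ orthogonal terms of norm $|v_i||v_j|$. The tensor of $\tr w(\partial)$ is a sum of $d^L$ orthonormal terms. Symmetrization does not increase the norm, so \eqref{chains} follows.
\end{proof}

\section{Hidden Codes and Walk Counts}\label{Hidden}
We now deform $A$ into $A'$. We first make the nearby hidden codes Gaussian, then expand the effect of a deformation into walks, and finally choose a deformation for which the short walks contribute nothing.

\subsection{Gaussian Replacement}
\begin{theorem}[Gaussian Replacement]\label{Replace}
Let $|f|\le1$. For either $A$ or $A'$, giving Gaussian codes to the hidden vertices of $\Omega_{2m}$ changes $\E_\chi f$ by $O(d/k)$.
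\end{theorem}
\begin{proof}
We replace the boundedly many codes one at a time. Let $\Psi(u)$ be the value of $\E_\chi f$ when the current code $v_i$ is fixed at $u\in\R^d$. There are no loops, so $G$ is affine in $u$. The Laplacian $\nabla^2\Psi(u)$ is therefore a sum of at most $\Delta^2$ terms $\E_\chi[v_a^Tw(\partial)v_b\,f]$, where $|w|=2$ and $a,b$ are neighbours of $i$. By \eqref{chains}, $|\nabla^2\Psi|\le Cd^{5/2}/k$ everywhere.

Let $\bar\Psi(R)$ be the average of $\Psi$ over the sphere of radius $R$. By the divergence theorem, $\bar\Psi'(R)$ is $R/d$ times the average of $\nabla^2\Psi$ over the ball. Hence
\[
|\bar\Psi(R)-\bar\Psi(1)|\le C\,|R^2-1|\,d^{3/2}/k .
\]
The norm $R$ of a Gaussian code satisfies $\E|R^2-1|\le\sqrt{2/d}$, which gives the result.
\end{proof}

\subsection{Expansion into Walks}
From now on the hidden codes in $\Omega_{2m}$ are Gaussian. Let $A_\tau$ be a smooth path of real matrices that agree with $A$ outside $\Omega_m\times\Omega_m$, and put $B=dA_\tau/d\tau$. We assume that both have entries $O(1)$, and we evaluate $f$ at $G=VA_\tau V^T$.

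Stack the codes into one vector $\mathbf v\in\R^n\otimes\R^d$. Let $K$ and $Q=I-K$ be the projections of $\R^n$ onto the key and hidden coordinates, acting also on $\R^n\otimes\R^d$. We use the symmetric matrices of differential operators
\[
\sA=A_\tau\otimes\partial+A_\tau^T\otimes\partial^T,\qquad
\sB=B\otimes\partial+B^T\otimes\partial^T .
\]
For any matrix $\sM$ of such operators we write $[\sM]=\E_\chi[\mathbf v^T\sM\mathbf v\,f]$, where the derivatives act only on $f$.

\begin{theorem}[Walk Expansion]\label{Expand}
Let $|f|\le1$ and $1\le L\le m+1$, and suppose that $\tr(QB)=0$. Then
\[
\frac{d}{d\tau}\E_\chi f=\frac12\sum_{\substack{a,b\ge0\\a+b\le L-2}}d^{-a-b}\big[K(\sA Q)^a\,\sB\,(Q\sA)^bK\big]+O\Big(\sqrt{\lambda_L}+\frac dk\Big).
\]
\end{theorem}
\begin{proof}
By the chain rule, the left side is $\frac12[\sB]$, and the gradient of a function $F(G)$ with respect to $\mathbf v$ is $(\sA\mathbf v)F$. The hidden codes in $\Omega_{2m}$ enter $f$ only through $G$, and they do not enter the weights $\chi_j$. If $\sM$ is supported on $\Omega_{2m}\times\Omega_{2m}$, Gaussian integration by parts therefore gives
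\begin{align}
[\sM]&=[K\sM]+\tfrac1d[\sA Q\sM]+\tfrac1d\E_\chi[\tr(Q\sM)f],\label{left}\\
[K\sM]&=[K\sM K]+\tfrac1d[K\sM Q\sA].\label{right}
\end{align}
There is no trace term in \eqref{right} because $QK=0$.

Starting from $[\sB]$, apply \eqref{left} to each bracket that does not begin with $K$, and apply \eqref{right} to each bracket that begins with $K$ but does not end with it. Stop expanding a bracket once it contains $L$ derivatives. Each factor $\sA$ enlarges the support by at most one step, so all supports stay in $\Omega_{2m}$. Three kinds of terms result.

The brackets with $K$ at both ends form the stated sum. Each stopped bracket is $d^{-(L-1)}$ times a bounded combination of terms $\E_\chi[v_i^Tw(\partial)v_jf]$ with $|w|=L$, so it is $O(\sqrt{\lambda_L})$ by \eqref{chains}. The remaining terms are
\[
d^{-a-1}\,\E_\chi\big[\tr(Q(\sA Q)^a\sB)f\big],\qquad0\le a\le L-2 .
\]
For $a=0$ this vanishes because $\tr(QB)=0$. For $a\ge1$ it is $O((d/k)^{(a+1)/2})=O(d/k)$ by \eqref{chains}.
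\end{proof}

\subsection{Aligning the Two Graphs}
The straight line from $A$ to $A'$ need not preserve short walk counts, even when its endpoints have the same counts. A rotation of the hidden vertices repairs this.

\begin{theorem}[Alignment]\label{Align}
Suppose that the key walk counts of $A$ and $A'$ agree at all lengths below $m$. There is an orthogonal matrix $U$, acting only on the hidden coordinates in $\Omega_{m-1}$, such that $B=U^TA'U-A$ and $A_\tau=A+\tau B$ satisfy:
\begin{enumerate}
\item $B$ is supported on $\Omega_m\times\Omega_m$, $\|B\|\le2\Delta$, and $\tr(QB)=0$.
\item $K(\sA Q)^a\,\sB\,(Q\sA)^bK=0$ for all $\tau$ whenever $a+b\le m-2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $j=\lfloor(m-1)/2\rfloor$. Consider the two families $w(A)e_s$ and $w(A')e_s$, indexed by $s\in S$ and $0\le|w|\le j$. Their Gram matrices consist of key walk counts of length at most $2j<m$, so they are equal. Corresponding vectors agree outside $\Omega_{m-1}$, so their restrictions to $\Omega_{m-1}$ also have equal Gram matrices. Hence there is an orthogonal $U$, equal to the identity outside $\Omega_{m-1}$, with
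\begin{equation}\label{U}
Uw(A)e_s=w(A')e_s\qquad(s\in S,\ |w|\le j).
\end{equation}
The empty word shows that $U$ fixes every key. The claims about the support and norm of $B$ follow at once. Since there are no loops, $\tr B=0$ and $B_{ss}=0$ for $s\in S$, so $\tr(QB)=0$.

Let $\cK_a$ be the span of the vectors $w(A)e_s$ with $s\in S$ and $|w|\le a$, and let $\cK_{-1}=0$. For $|w|\le j-1$, two applications of \eqref{U} give
\[
U^T(A')^{\pm}Uw(A)e_s=U^T(A')^{\pm}w(A')e_s=A^\pm w(A)e_s .
\]
Thus $B$ and $B^T$ vanish on $\cK_{j-1}$. If $m=2j+2$, the counts of length $2j+1$ also agree, and \eqref{U} then gives $x^TBy=0$ for all $x,y\in\cK_j$.

The coefficients of the operator in the second claim have the form $x^TB^\pm y$. Here $x$ and $y$ are obtained from key coordinate vectors by applying $a$ and $b$ factors $QA_\tau^\pm$, respectively. The projection $Q$ preserves each $\cK_a$, because $\cK_a$ contains the key coordinate vectors, and $A_\tau^\pm=A^\pm$ on $\cK_{j-1}$. By induction, $x\in\cK_a$ if $a\le j$, and $y\in\cK_b$ if $b\le j$. If $\min(a,b)\le j-1$, the coefficient therefore vanishes. Otherwise $a+b\le m-2$ forces $a=b=j$ and $m=2j+2$, and it vanishes again.
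\end{proof}

\section{The Horizon}
We can now prove our main result.

\begin{theorem}[Horizon]\label{Horizon}
Let $(A,A')$ be admissible, with equal key walk counts at all lengths below $m$, and let $d\ge d_0$. We have the following:
\begin{enumerate}
\item In every case,
\[
\TV(A,A')\le C\bigg(\sqrt{\frac{d^{m+1}}{k^m}}+\frac dk\bigg).
\]
\item If some key walk count of length $m$ differs, then
\[
\TV(A,A')\ge1-C\bigg(\frac{k^m}{d^{m+1}}+\frac1d\bigg),
\]
and thresholding a single walk query achieves this bound.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim we may assume $\lambda_m\le1$. Take $\epsilon=1/8$ and $M=m+1$, and let $f$ have values in $[0,1]$. By \eqref{cutoff} and Theorem \ref{Replace}, at a cost of $O(d/k)$ we may use $\E_\chi$ and make the hidden codes in $\Omega_{2m}$ Gaussian.

Take $U$ and $A_\tau$ from Theorem \ref{Align}. The map $V\mapsto VU^T$ preserves the law of the codes, and it fixes the keys and the blocks. Since $VA_1V^T=(VU^T)A'(VU^T)^T$, the value of $\E_\chi f$ is the same for $A_1$ and $A'$. In Theorem \ref{Expand} with $L=m$, the sum vanishes by Theorem \ref{Align}. Integrating over $\tau\in[0,1]$ proves the first claim.

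For the second claim we may assume that $\kappa^m/d$ is small. Walk counts are integers, so Theorem \ref{Mean} gives a walk query whose two means differ by at least $1/2$. Threshold it at their midpoint, and apply Chebyshev's inequality with Theorem \ref{Variance}.
\end{proof}

In the following corollaries, $0<\alpha<1$ is fixed, $d=\lfloor k^\alpha\rfloor$, and $k\to\infty$. We call $h_\alpha=\alpha/(1-\alpha)$ the \emph{horizon}. Note that $\lambda_m\to\infty$ for $m<h_\alpha$, and $\lambda_m\to0$ for $m>h_\alpha$.

\begin{corollary}[Single Edges]
Let $(A,A')$ be admissible, where $A'$ is obtained by deleting the edge $(a,b)$. Put $D=\dist(S,a)+\dist(S,b)+1$, with distances measured in $A$. Then $\TV(A,A')\to1$ if $D<h_\alpha$, and $\TV(A,A')\to0$ if $D>h_\alpha$.
\end{corollary}
\begin{proof}
The shortest walk between keys that uses the edge has length $D$, so the key walk counts first differ at that length. Apply Theorem \ref{Horizon} with $m=D$ in the first case and $m=\lfloor h_\alpha\rfloor+1$ in the second.
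\end{proof}

\begin{corollary}[Distance and Reachability]
Let $S=\{s,t\}$ with $s\ne t$. We have the following:
\begin{enumerate}
\item One decoder, which knows nothing else about the graph, outputs $\dist(s,t)$ if this is less than $h_\alpha$ and otherwise reports that it is not. Its error probability tends to zero uniformly over graphs with $k$ edges and maximum degree at most $\Delta$.
\item Let $A$ be a directed cycle of even length $k$ on which $s$ and $t$ are opposite. Let $A'$ consist of two directed cycles of length $k/2$, one through each key. Then $\TV(A,A')\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, output the least length below $h_\alpha$ of a word whose query exceeds $1/2$, if there is one, and apply Theorem \ref{Variance}. For the second, label the hidden vertices so that the graphs differ in four edges. Their key walk counts agree at all lengths below $k/2$, so Theorem \ref{Horizon} applies with $m=\lfloor h_\alpha\rfloor+1$.
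\end{proof}

Thus deciding reachability from two codes requires $d\ge k^{1-o(1)}$, which leaves essentially no compression of the adjacency matrix. Edge queries, by contrast, are already accurate for any $\alpha>1/2$.

\section{Binding Comparison: Optimal Decoders}
In this section we compare the two schemes of \cite{Qiu} in the model used there, where the nuisance edges have distinct vertices. The graph consists of two directed paths of length $m$ and $k-2m$ further edges, with all these pieces vertex-disjoint. There are two keys. The key $s$ is the start of the first path. The key $t$ is the end of the second path in the \emph{spurious} graph $A$, and it is the end of the first path in the \emph{true} graph $A'$. For large $k$ this pair is admissible, and its key walk counts first differ at length $m$.

\subsection{Hadamard Product and Rademacher Codes}
Here the codes are uniform in $\{\pm1\}^N$, and the embedding is the sum of the entrywise products $v_a\odot v_b$ over the edges.

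\begin{theorem}[Hadamard-Rademacher: All Decoders]\label{Hadamard}
For the Hadamard-Rademacher embedding together with the two key codes,
\[
\TV(A,A')\le\frac12\bigg(\Big(1+\binom km^{-1}\Big)^N-1\bigg)^{1/2}.
\]
\end{theorem}
\begin{proof}
The $N$ coordinates are independent, so consider one of them. The graph is a forest, so the edge products $\sigma_1,\dots,\sigma_k$ are independent signs. We observe $g=\sum_i\sigma_i$ and the key signs $\sigma_s',\sigma_t'$. In the spurious graph all $k+2$ signs are independent. In the true graph their density with respect to that law is $1+\sigma_s'\sigma_t'\sigma_1\cdots\sigma_m$, where the first $m$ edges form the first path. By symmetry, the likelihood ratio of the observation is $1+\sigma_s'\sigma_t'F(g)$, with
\[
F(g)=\E[\sigma_1\cdots\sigma_m\mid g]=\binom km^{-1}\sum_{|J|=m}\prod_{i\in J}\sigma_i .
\]
The second moment of this likelihood ratio is $1+\binom km^{-1}$. Multiplying over the coordinates and applying Cauchy-Schwarz gives the result.
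\end{proof}

\subsection{Tensor Product and Spherical Codes}
Theorem \ref{Horizon} settles the cases $\lambda_m\to0$ and $\lambda_m\to\infty$. Between them, the constant in \eqref{sharp} is precise enough to identify the best decoder.

\begin{theorem}[Tensor-Spherical: Optimal Decoder]\label{Exact}
Let $d,k\to\infty$ with $d^{m+1}/k^m\to\lambda\in(0,\infty)$. Then
\[
\TV(A,A')\to2\Phi\big(\sqrt\lambda/2\big)-1 .
\]
The decoder that accepts when $v_s^TG^mv_t>1/2$ is asymptotically optimal, and both of its error probabilities tend to $\Phi(-\sqrt\lambda/2)$.
\end{theorem}
\begin{proof}
Arrange the two paths in levels $0,\dots,m$ of two vertices each, with last level $(t,t')$. Let $A_\tau$ join consecutive levels by the $2\times2$ identity matrix, except that it joins the last two by the orthogonal matrix
\[
O_\tau=\begin{pmatrix}\sin\tau&\cos\tau\\ \cos\tau&-\sin\tau\end{pmatrix},\qquad0\le\tau\le\pi/2 .
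\]
Then $A_0=A$. The matrix $A_{\pi/2}$ becomes $A'$ when we change the sign of the hidden code $v_{t'}$, which preserves its law. Put $Y=v_s^TG^mv_t$.

\emph{Step 1: the law of $Y$.} We show that under $A_\tau$,
\begin{equation}\label{clt}
Y\Rightarrow N(\sin\tau,\,1/\lambda),
\end{equation}
whether the hidden path codes are spherical or Gaussian. Write $G=G_0+W$, where $W=\sum_ix_iy_i^T$ is the sum over the nuisance edges. For fixed unit vectors $u,u'$ and fixed $l,p$, expand $(u^TW^lu')^p$ over its $pl$ edge labels. Each term is a product of $p(l+1)$ inner products, each between a spherical code and a unit vector independent of it. By H\"older's inequality its mean is $O(d^{-p(l+1)/2})$. The mean is zero unless every label occurs at least twice. In particular, $\E(u^TW^lu')^2=O(k^l/d^{l+1})$, which tends to zero for $1\le l<m$.

It follows that every term of $v_s^T(G_0+W)^mv_t$ containing both $G_0$ and $W$ tends to zero in probability. The path codes are asymptotically orthonormal, so $v_s^TG_0^mv_t\to\sin\tau$. For the remaining term $v_s^TW^mv_t$, the same estimate shows that the limit of the $p$-th moment comes only from terms in which every label occurs exactly twice.

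These terms are grouped by the pairing that they induce on the $pm$ factors $W$. A pairing contributes $(1+o(1))(k/d^2)^{pm/2}$ times the contraction that identifies the rows of paired factors and the columns of paired factors. This contraction is a product of inner products of $v_s,v_t$, times a factor $d$ for every closed loop of summation indices. There are $p(m-1)$ such indices. Each joins a column to a row, so every loop contains at least two of them.

The contraction is therefore $o(d^{p(m-1)/2})$ unless every index lies in a loop of length two. In that case each first factor must be paired with another first factor, and then successively the two copies of $v_s^TW^mv_t$ must be paired factor by factor. There are $(p-1)!!$ such pairings for even $p$ and none for odd $p$, and each has contraction $d^{p(m-1)/2}$. The limiting moments are thus those of $N(0,1/\lambda)$. This proves \eqref{clt}, and with it the stated error probabilities of the decoder.

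Let $T$ be the tensor of $v_s^T\partial^mv_t$. The quantity $m!\,\|T^{\rm sym}\|_F^2$ is the sum of these contractions over all ways of matching the factors of one copy with those of another. The case $p=2$ therefore also gives
\begin{equation}\label{fock}
m!\,\|T^{\rm sym}\|_F^2=(1+o(1))\,d^{m-1}.
\end{equation}

\emph{Step 2: a bound for every test function.} By \eqref{cutoff} and Theorem \ref{Replace}, we may take the hidden path codes to be Gaussian. As blocks we use the domains of the nuisance edges, so that $\ell=\lfloor(k-2m)/M\rfloor$. Apply Theorem \ref{Expand} with $L=m+1$. Its error term tends to zero. Its terms with $l$ derivatives add up to the $\tau$-derivative of $K\sA(Q\sA)^{l-1}K$, whose coefficients are weighted counts of walks of length $l$ between keys through hidden vertices.

Consider such walks with $l\le m$. Those from $s$ to $s$ do not reach level $m$, so their counts do not depend on $\tau$. Those from $t$ to $t$ do not reach level $0$. Changing basis by $O_\tau$ on each of the hidden levels $1,\dots,m-1$ shows that their counts do not depend on $\tau$ either. Between $s$ and $t$ there is only the first path and its reverse, with weight $\sin\tau$. Hence
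\[
\frac{d}{d\tau}\E_\chi f=\frac{\cos\tau}{d^{m-1}}\,\E_\chi[v_s^T\partial^mv_t\,f]+o(1)\|f\|_\infty ,
\]
uniformly in $\tau$. Apply \eqref{sharp} to $f-\E f$ and use \eqref{fock}. The main term has absolute value at most
\[
(1+o(1))\bigg(\frac{(1+C_0\epsilon)^mM^m}{M(M-1)\cdots(M-m+1)}\bigg)^{1/2}\sqrt\lambda\,\cos\tau\,\sqrt{\Var f}.
\]
We now use the parameter $\mu=\sqrt\lambda\sin\tau$. Integrate, let $d\to\infty$, and then let $\epsilon\to0$ and $M\to\infty$. By \eqref{cutoff} and Fatou's lemma, every uniformly bounded sequence of test functions $g$ satisfies
\begin{equation}\label{speed}
\limsup|\E_{\mu_2}g-\E_{\mu_1}g|\le\int_{\mu_1}^{\mu_2}\limsup\sqrt{\Var_\mu g}\;d\mu
\qquad(0\le\mu_1<\mu_2\le\sqrt\lambda).
\end{equation}

\emph{Step 3: no test improves on $Y$.} By \eqref{clt}, $Z=\sqrt\lambda\,Y$ converges to $N(\mu,1)$, so its truncations nearly attain equality in \eqref{speed}. Let $f$ be any sequence of test functions with values in $[0,1]$. By \eqref{speed} and a diagonal argument, any subsequence has a further subsequence along which $\E_\mu f$ converges, for all $\mu$, to a Lipschitz function $\beta(\mu)$.

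The covariance of a standard normal variable with a $[0,1]$-valued variable of mean $\beta$ is largest for the indicator of an upper tail. It is therefore at most $\mathcal I(\beta)=\Phi'(\Phi^{-1}(\beta))$. Apply \eqref{speed} to a smooth truncation of $Z$ plus $\delta f$, where $\delta>0$, and let the truncation level tend to infinity. This gives
\[
(\mu_2-\mu_1)+\delta\big(\beta(\mu_2)-\beta(\mu_1)\big)\le\int_{\mu_1}^{\mu_2}\sqrt{1+2\delta\,\mathcal I(\beta(\mu))+\delta^2}\;d\mu .
\]
Subtracting $\mu_2-\mu_1$, dividing by $\delta$, and letting $\delta\to0$ shows that $\beta'\le\mathcal I(\beta)$ almost everywhere. So $\Phi^{-1}(\beta)$ has slope at most $1$ wherever $0<\beta<1$, and
\[
\beta(\sqrt\lambda)-\beta(0)\le\sup_x\big(\Phi(x+\sqrt\lambda)-\Phi(x)\big)=2\Phi\big(\sqrt\lambda/2\big)-1 .
\]
This bounds the limit superior of $\TV(A,A')$, and the decoder of Step 1 attains the bound.
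\end{proof}

\subsection{Memory and Capacity Scaling}
To detect a path of length $m$ from its two end codes with a fixed advantage, the tensor-spherical embedding needs $d^2=\Theta(k^{2m/(m+1)})$ parameters. By Theorem \ref{Hadamard}, the Hadamard-Rademacher embedding needs $\Omega(k^m)$. These are the two scalings sketched in \cite{Qiu} for particular queries. The gap between them is therefore a property of the embeddings, and no other use of the two codes can close it.

\section{Conclusion}
We determined which local changes to a bounded-degree graph can be detected from its tensor-spherical embedding and part of the codebook. The threshold is set by the shortest walk count between keys that the change affects, and a single walk query reaches it. For a path among disjoint nuisance edges, the matrix power is asymptotically the best possible decoder.

Our theorems keep the walk length, the degree and the number of changed edges bounded, and we obtained the exact error only for disjoint nuisance edges. It would be interesting to find the exact error for general graphs, and to follow the horizon as it diverges when $d$ approaches $k$.

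\end{document}
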